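\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1:} #2\par}
\newcommand{\substep}[2]{\smallskip\noindent\underline{Step #1:} #2\par}

\begin{document}

\begin{center}
{\LARGE\bf The exact dimension limit of feature screening via Chatterjee's coefficient, from slow to fast oscillation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\Large\bf Abstract}\end{center}

Screening with Chatterjee's coefficient (XI-SIS) was proposed for oscillating signals of size $\gamma\sim cn^{-\kappa}$, $0<\kappa<1/2$, in dimension $\log p=o(n^{1-2\kappa})$. We determine how large $p$ can be for any procedure. The response has an arbitrary fixed nondegenerate law and the predictors are continuous. The signal is the part of the coefficient that passes a low-pass filter of frequency $N$, where $n^{\kappa}\ll N\le n^{2-2\kappa-\delta}$. We prove a lower bound with an explicit constant and give a procedure that attains it. For $N>n/\log n$, the procedure needs a mild condition on the densities of the active predictors. For a balanced binary response, the limit is $\log p\sim n^2\gamma^2/(N+2n\gamma)$. Two consequences follow. If the conditional probabilities have $o(n^{1-2\kappa})$ monotone pieces, the exponent $1-2\kappa$ improves to $1-\kappa$, with optimal constant $\pi^2c/12$ for a continuous response. If one must retain every signal that XI-SIS retains, then under the density condition $\log p$ can be asymptotically doubled, and no procedure achieves a larger factor.

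\medskip\noindent\underline{\bf Short title}: The limit of XI-SIS

\section{Introduction}

A screening procedure reduces $p$ predictors to a list no longer than the sample size $n$, and should lose no informative predictor. Fan and Lv (2008) ranked predictors by Pearson's correlation, Fan et al.\ (2011) by marginal spline fits, and Li et al.\ (2012) by distance correlation. Chen (2020) used the rank-based coefficient of Chatterjee (2021). His method, XI-SIS, treats continuous and binary responses alike and is aimed at oscillating trajectories. He stated that it handles signals of order $n^{-\kappa}$ in dimension $p=o\{\exp(n^{1-2\kappa})\}$, with no tail or density conditions.

Much has been learned about the coefficient since then. Shi et al.\ (2022) and Auddy et al.\ (2024) showed that it has low power against smooth local alternatives, and Liu et al.\ (2026) studied its moderate deviations under independence. Lin and Han (2023), Azadkia and Dette (2026) and Ngou et al.\ (2026) reduced its variance by using several neighbours, kernels and blocks, respectively. Chen et al.\ (2026) used a revised coefficient to screen censored data. B\"ucher and Dette (2024) showed that uniform inference on the population coefficient is impossible without restrictions. To our knowledge, none of these papers identifies the largest dimension in which screening is possible. Moreover, averaging over more neighbours blurs fast oscillation, so it is not clear that XI-SIS can be improved without losing some of the signals it was designed for.

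In this paper we settle both questions for continuous predictors and a fixed response law. We measure the signal at a resolution $N$ with $n^\kappa\ll N\le n^{2-2\kappa-\delta}$, and find the limit on $\log p$ with its exact constant. The lower bound applies to all procedures, including those that use the predictors jointly and know the marginal laws. For $N\le n/\log n$ it is attained by a rank statistic. For larger $N$ it is attained by a statistic that also uses the spacings of the predictor, under a mild density condition. XI-SIS works at resolution $N=n$, where it reaches exactly half of the optimal $\log p$.

Several ingredients have precedents. Random trigonometric priors are classical in minimax testing (Ingster and Suslina 2003), and our counting argument is the converse argument of channel coding (Verd\'u and Han 1994). Geometric weights arise in bagged nearest neighbour regression (Biau et al.\ 2010). The square root in our formula is familiar from quadratic functionals of the Ornstein--Uhlenbeck process (Bryc and Dembo 1997). The Gaussian formula is not always the answer, however: for an unbalanced binary response it fails beyond an explicit transition point.

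Section 2 gives the setting. Section 3 presents the procedure and the main results. Section 4 evaluates the limit for continuous and binary responses, and Section 5 concludes. The proofs are in the appendices.

\section{Notation and Models}

We observe $n$ independent copies of $(X_1,\dots,X_p,Y)$. The law $\mu$ of $Y$ is fixed and is not a point mass. Each $X_k$ has a continuous distribution function $F_k$. The joint law is otherwise arbitrary and may change with $n$. As in Chen (2020), the active set is
\[
\I=\{k: X_k\text{ and }Y\text{ are not independent}\},\qquad q=|\I|.
\]
A \emph{procedure} is any possibly randomized rule that returns a set $\widehat\I$ of at most $n$ indices. We write $a_n\sim b_n$ if $a_n/b_n\to1$.

Let $G(y)=\pr(Y\ge y)$ and $D=\int G(1-G)\,d\mu>0$. Let $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $L^2(\mu)$, and put
\[
\psi(y)=\frac{I(y\ge\cdot)-G(\cdot)}{\sqrt D}\in L^2(\mu),\qquad h(y,y')=\ip{\psi(y)}{\psi(y')}.
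\]
Then $E\psi(Y)=0$, $\|\psi(y)\|^2\le1/D$ and $E\|\psi(Y)\|^2=1$. Let $\Sigma$ be the covariance operator of $\psi(Y)$, with positive eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$. Define
\[
\tau^2=\sum_j\sigma_j^2=\iint h^2\,d\mu\,d\mu,\qquad
\Gamma(a)=\log Ee^{\ip{a}{\psi(Y)}},\qquad
\sigma_*=\sup_{a\ne0}\frac{2\Gamma(a)}{\|a\|^2}.
\]
Thus $\sigma_*$ is the best sub-Gaussian constant of $\psi(Y)$, and $\sigma_1\le\sigma_*\le1/D$.

\section{The Methodology and Main Results}

\subsection{The coefficient at a given resolution}

Let $U_k=F_k(X_k)$ and $g_k(u)=E\{\psi(Y)\mid U_k=u\}$, with $g_k=0$ outside $(0,1)$. Chatterjee's population coefficient is $\omega_k=\xi(X_k,Y)=\int\|g_k(u)\|^2du$. For $N>0$ and a bounded, compactly supported $g$ with Fourier transform $\mathcal Fg$, let
\[
Q_N(g)=\frac N2\iint e^{-N|u-u'|}\ip{g(u)}{g(u')}\,du\,du'
=\frac1{2\pi}\int\frac{\|\mathcal Fg(\lambda)\|^2}{1+\lambda^2/N^2}\,d\lambda .
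\]
In particular $0\le Q_N(g)\le\int\|g\|^2$. We call
\[
\omega_k(N)=Q_N(g_k)
\]
the \emph{signal at resolution $N$}. It discounts oscillation at frequencies above $N$, and it increases to $\omega_k$ as $N\to\infty$. This filter is the one built into XI-SIS. Appendix D shows that Chatterjee's sample coefficient satisfies
\begin{equation}\label{centre}
\widehat\omega_k=\{1+o(1)\}\,\omega_k(n)+O_P(n^{-1/2}\log n)
\end{equation}
uniformly over all joint laws in Section 2.

\subsection{Feature Screening Method}

Define $\widehat h$ like $h$, with $\mu$ replaced by the empirical law of the responses; set $\widehat h=0$ if all responses are equal. Fix $k$, sort the sample as $X_{(1)}<\dots<X_{(n)}$ according to $X_k$, and let $Y_{(i)}$ be the matching responses. Write $\widehat h_{ij}=\widehat h(Y_{(i)},Y_{(j)})$ and
\[
r=N/n,\qquad v=n^2/(2N),\qquad m=\lceil\log^2n\rceil .
\]
If $N\le n/\log n$, we use the rank statistic
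\begin{equation}\label{geo}
\widehat\omega_k(N)=\frac rn\sum_{i<j}(1-r)^{j-i-1}\,\widehat h_{ij}.
\end{equation}
The weight is the probability that $i$ and $j$ become neighbours when each observation between them is kept with probability $r$.

If $N>n/\log n$, we use spacings within sliding windows. For $1\le a\le n-m$ and $a<i<j<a+m$, let
\[
w_{aij}=\exp\Big\{-rm\,\frac{X_{(j)}-X_{(i)}}{X_{(a+m)}-X_{(a)}}\Big\},\qquad
V=\frac1m\sum_{a,i,j}w_{aij}^2,
\]
and set
\begin{equation}\label{spa}
\widehat\omega_k(N)=\frac{m^{-1}\sum_{a,i,j}w_{aij}\,\widehat h_{ij}}{2\max(V,v)}.
\end{equation}
At $N=n$, this replaces the indicator that two observations are neighbours by an estimate of its conditional probability given their positions.

The proposed procedure keeps the $d$ predictors with the largest $\widehat\omega_k(N)$, where $q\le d\le n$. It needs only $N$ and $d$ as inputs. By XI-SIS we mean the rule that keeps the $d$ largest $\widehat\omega_k$. For (\ref{spa}) we use the following condition.

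\begin{description}
\item[(C)] For $k\in\I$, $X_k$ has a density that is positive between its $1/n$ and $1-1/n$ quantiles. The total variation of the log-density on that interval is $O(n^\kappa)$, uniformly in $k\in\I$.
\end{description}
Here $\kappa$ is the signal exponent in (\ref{range}) below. For fixed normal, $t$, gamma and beta densities, the variation is $O(\log n)$. Condition (C) does not restrict how $Y$ depends on $X_k$.

\subsection{Theoretical Results}

Fix $c>0$, $\kappa\in(0,1/2)$ and $\delta>0$. The signal level $\gamma$ and the resolution $N$ depend on $n$ and satisfy
\begin{equation}\label{range}
\gamma\sim cn^{-\kappa},\qquad N\gamma\to\infty,\qquad N\le n^{2-2\kappa-\delta}.
\end{equation}
Define
\[
\Lambda(t)=\frac14\sum_j\big(1-\sqrt{1-t\sigma_j}\big)^2,\qquad
\Psi(x)=\max_{0\le t\le1/\sigma_*}\Big\{\frac{tx}2-\Lambda(t)\Big\},\qquad
B=N\,\Psi\Big(\frac{n\gamma}N\Big).
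\]

\begin{theorem}\label{lower}
Assume (\ref{range}), fix $\epsilon>0$, and let $\log p\ge(1+\epsilon)B$. Let the continuous marginals $F_1,\dots,F_p$ be given. For every sequence of procedures, there are joint laws with these marginals, response law $\mu$, independent predictors and a single active index $k$, such that
\[
\omega_k(N)\ge\gamma\ \text{ for all large } n,\qquad \pr(k\in\widehat\I)\to0 .
\]
\end{theorem}

\begin{theorem}\label{upper}
Assume (\ref{range}), fix $\epsilon\in(0,1)$, and let $\log p\le(1-\epsilon)B$. When $N>n/\log n$, assume also (C). Then the proposed procedure satisfies
\[
\pr\big[\widehat\I\supseteq\{k:\omega_k(N)\ge\gamma\}\big]\to1,
\]
whatever the dependence among the predictors.
\end{theorem}

We express such a pair of statements by saying that $B$ is the \emph{limit} for $\log p$. Its extreme forms are
\begin{equation}\label{ends}
B\sim\frac{n\gamma}{2\sigma_*}\quad\text{if }\frac N{n\gamma}\to0,\qquad\qquad
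B\sim\frac{n^2\gamma^2}{\tau^2N}\quad\text{if }\frac N{n\gamma}\to\infty .
\end{equation}
For $N=n^\beta$ with $\kappa<\beta<2-2\kappa$, the limit has order $n^{\min(1-\kappa,\,2-2\kappa-\beta)}$. The exponent $1-2\kappa$ is therefore the right one only at $\beta=1$. Since $\omega_k\ge\omega_k(N)$, the case $\beta>1$ also shows that the condition $\min_{k\in\I}\omega_k\ge cn^{-\kappa}$ alone cannot give sure screening uniformly over laws in the range of dimensions stated by Chen (2020).

For comparison we record what XI-SIS achieves. This benchmark is a standard moderate deviation calculation.

\begin{proposition}\label{xisis}
Let $\gamma\sim cn^{-\kappa}$ and fix $\epsilon\in(0,1)$. The following hold with probability tending to one.
\begin{enumerate}
\item[(a)] If $\log p\le(1-\epsilon)n\gamma^2/(2\tau^2)$, XI-SIS retains every $k$ with $\omega_k(n)\ge\gamma$.
\item[(b)] If $\log p\ge(1+\epsilon)n\gamma^2/(2\tau^2)$, and $Y$ and the inactive predictors are mutually independent, XI-SIS loses every $k\in\I$ with $\omega_k(n)\le\gamma$.
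\end{enumerate}
\end{proposition}

\begin{corollary}\label{cor}
Let $\gamma\sim cn^{-\kappa}$.
\begin{enumerate}
\item[(a)] Let $3\le M=o(n^{1-2\kappa})$. Consider laws in which every active predictor has $\omega_k\ge\gamma$, and $\pr(Y\ge y\mid X_k=\cdot)$ has at most $M$ monotone pieces for each $y$. The limit for $\log p$ is $n\gamma/(2\sigma_*)$.
\item[(b)] Consider laws that satisfy (C) and have $\omega_k(n)\ge\gamma$ for every active predictor. For procedures based on $\lceil bn\rceil\ge q$ observations, with $b\in(0,1]$ fixed, the limit for $\log p$ is $b^2n\gamma^2/\tau^2$.
\end{enumerate}
\end{corollary}

Part (a) gives the best improvement on XI-SIS when oscillation is limited. Part (b) gives the best improvement when no signal may be given up, because $\omega_k(n)$ decides whether XI-SIS succeeds. Under (C), a dimension $p$ at the limit of XI-SIS can be replaced by $p^{2-\epsilon}$ but not by $p^{2+\epsilon}$. Equivalently, XI-SIS can be matched with $(2^{-1/2}+\epsilon)n$ observations but not with $(2^{-1/2}-\epsilon)n$.

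\section{Examples}

\subsection{Example 1: Continuous Response}

We may take $\mu$ uniform on $(0,1)$. Then $\Sigma$ is six times the Brownian bridge covariance, so $\sigma_j=6/(\pi j)^2$ and $\tau^2=2/5$.

We claim that $\sigma_*=\sigma_1$. The function $f(y)=\ip a{\psi(y)}$ has mean zero and derivative $\sqrt6\,a$. Write $f(y)=\sum_{j\ge1}b_j\cos(\pi jy)$. The first Lebedev--Milin inequality (Duren 1983, Chapter 5), applied to the even extension of $f$, states that $\log\int_0^1e^f\le\frac14\sum_jjb_j^2$. Hence
\[
\Gamma(a)\le\frac14\sum_jj^2b_j^2=\frac1{2\pi^2}\int_0^1f'^2=\frac{\sigma_1}2\|a\|^2,
\]
which proves the claim. The limit in Corollary \ref{cor}(a) is thus $\pi^2n\gamma/12$. At $N=n$ the limit is $5n\gamma^2/2$, while XI-SIS reaches $5n\gamma^2/4$.

\subsection{Example 2: Binary Response}

Let $\pr(Y=1)=\rho$. There is one eigenvalue, and $\sigma_1=\tau^2=1$. The best sub-Gaussian variance of a Bernoulli variable is $(1-2\rho)/[2\log\{(1-\rho)/\rho\}]$ (Buldygin and Moskvichova 2013). Therefore
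\[
\sigma_*=\frac{1-2\rho}{2\rho(1-\rho)\log\{(1-\rho)/\rho\}},
\]
with $\sigma_*=1$ at $\rho=1/2$. The unconstrained maximum in $\Psi$ occurs at $\sqrt{1-t}=1/(1+2x)$ and equals $x^2/(1+2x)$. For balanced classes this gives
\[
B=\frac{n^2\gamma^2}{N+2n\gamma}.
\]
For $\rho\ne1/2$, the same formula holds as long as $n\gamma/N\le x_*=\{(1-1/\sigma_*)^{-1/2}-1\}/2$. Beyond $x_*$, the function $\Psi$ is linear with slope $1/(2\sigma_*)$. The hardest signals in our proof change form at this point. Below it they are weak oscillations spread over the whole range of the predictor. Above it they also contain a strong effect on a short interval.

\section{Summary}

We have found the exact limit on $\log p$ in the range (\ref{range}), assuming (C) when $N>n/\log n$. It shows that XI-SIS can be improved by a power of $n$ when oscillation is limited, and by exactly a factor of two in $\log p$ when all its signals must be kept.

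The results are asymptotic, and we make no claim about small samples. The lower bound concerns the model-free problem. For a binary response, its examples are logistic additive models with one component. For a continuous response, they need not have additive noise, and the constant could be better under that restriction. We have not treated $N=O(n^\kappa)$, or arbitrary marginals when $N>n/\log n$.

\appendix

\section{Preliminary Results}

The letters $C$ and $c'$ denote positive constants that do not depend on $n$. An event is \emph{overwhelming} if it fails with probability $O(e^{-c'\log^2n})$, uniformly over the predictors considered. Polynomially many such events hold simultaneously with probability tending to one.

\step{1}{Properties of $\Psi$.}
For $t<1/\sigma_1$, put $a_j(\lambda)=\sigma_j/(1+\lambda^2)$ and $s_j=ta_j/(1-ta_j)$. Since $\int_0^\infty\log\{(1+\lambda^2)/(y^2+\lambda^2)\}d\lambda=\pi(1-y)$ for $y\ge0$, we have $\Lambda(t)=(2\pi)^{-1}\sum_j\int_0^\infty\{-\log(1-ta_j)-ta_j\}d\lambda$. Consequently
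\begin{equation}\label{int}
2\Lambda'(t)=\frac1\pi\sum_j\int_0^\infty a_js_j\,d\lambda,\qquad
t\Lambda'(t)-\Lambda(t)=\frac1{2\pi}\sum_j\int_0^\infty\{s_j-\log(1+s_j)\}\,d\lambda .
\end{equation}
The function $\Lambda$ is strictly convex, and $\Lambda'(t)\to\infty$ as $t\uparrow1/\sigma_1$. So the maximizer $t_x$ in $\Psi(x)$ satisfies $t_x<1/\sigma_1$ and $2\Lambda'(t_x)\le x$, with equality unless $t_x=1/\sigma_*$.

The ratio $\Lambda(t)/t^2=\frac14\sum_j\sigma_j^2(1+\sqrt{1-t\sigma_j})^{-2}$ increases from $\tau^2/16$ and is bounded. This gives (\ref{ends}) and $t\Lambda'\ge2\Lambda$. It follows that
\begin{equation}\label{psi}
t_x\le4x/\tau^2,\qquad\Lambda(t_x)\le\Psi(x),\qquad\Psi(bx)\le b^2\Psi(x)\quad(b\ge1),
\end{equation}
where for the last inequality we use $t=t_{bx}/b$ in $\Psi(x)$. Also, $B$ has order $\min(n\gamma,n^2\gamma^2/N)$, which is at least a positive power of $n$.

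\step{2}{Stability of $Q_N$.}
The signal $\omega_k(N)$ may be much smaller than $\omega_k$, so we need relative error bounds.

\begin{lemma}\label{ker}
Let $g:\mathbb R\to L^2(\mu)$ be bounded with compact support.
\begin{enumerate}
\item[(a)] Let $K\in C^2[0,\infty)$ have compact support, and let $e_\pm=\int_0^\infty(2+z^2/2)\{K''(z)-e^{-z}\}_\pm\,dz$, where $\pm$ denotes the positive or negative part. Then
\[
(1-e_-)Q_N(g)\le\frac N2\iint K(N|u-u'|)\ip{g(u)}{g(u')}\,du\,du'\le(1+e_+)Q_N(g).
\]
\item[(b)] If $A:\mathbb R\to\mathbb R$ is Lipschitz with $1/b\le A'\le b$ almost everywhere, then
\[
\frac N2\iint e^{-N|A(u)-A(u')|}\ip{g(u)}{g(u')}\,du\,du'\ge Q_N(g)/b .
\]
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} (a) After two integrations by parts, the Fourier transform of $\frac N2K(N|\cdot|)$ at $N\lambda$ equals $\lambda^{-2}\int_0^\infty(1-\cos\lambda z)K''(z)dz$. With $e^{-z}$ in place of $K''$ this is $1/(1+\lambda^2)$. Now use $0\le(1+\lambda^2)\lambda^{-2}(1-\cos\lambda z)\le2+z^2/2$ and Plancherel's theorem.

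(b) Expanding in an orthonormal basis, we may take $g$ scalar. The left side equals
\[
\sup_{\phi\in H^1(\mathbb R)}\int\Big(2g\phi-A'\phi^2-\frac{\phi'^2}{N^2A'}\Big)du .
\]
For $A(u)=u$ this follows from Plancherel's theorem, and in general from the substitution $u\mapsto A(u)$. The supremum is at least $\sup_\phi\int\{2g\phi-b(\phi^2+\phi'^2/N^2)\}=Q_N(g)/b$. \hfill$\square$

\step{3}{The geometric statistic.}
Write $h_{ij}=h(Y_{(i)},Y_{(j)})$. For $0<r\le1$, let $T_k(r)=(r/n)\sum_{i<j}(1-r)^{j-i-1}h_{ij}$, with $0^0=1$. Given two observations at $u$ and $u'$, the number of observations between them is binomial with parameters $n-2$ and $|u-u'|$. Hence
\[
ET_k(r)=\frac{r(n-1)}2\iint(1-r|u-u'|)^{n-2}\ip{g_k(u)}{g_k(u')}\,du\,du'.
\]
Apply Lemma \ref{ker}(a) with $K(z)=(1-z/n)_+^{n-2}$, for which $e_\pm\to0$ by dominated convergence. This gives $ET_k(r)=\{1+o(1)\}\omega_k(rn)$, uniformly.

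Deleting an observation removes terms of total weight at most $2/r$. It changes the other weights by at most $\sum_{l\ge1}lr(1-r)^{l-1}=1/r$ in total. So replacing an observation changes $T_k(r)$ by at most $6/(nD)$. By the bounded differences inequality, with overwhelming probability,
\begin{equation}\label{T}
T_k(r)=\{1+o(1)\}\,\omega_k(rn)+O(n^{-1/2}\log n).
\end{equation}

\step{4}{The empirical kernel.}
Let $\mathcal E$ be the event that the empirical law of the responses is within $n^{-1/2}\log n$ of $\mu$ on all half-lines. It is overwhelming by the Dvoretzky--Kiefer--Wolfowitz inequality. The integrands defining $D$ and $Dh(y,y')$ have uniformly bounded variation. Therefore
\begin{equation}\label{hhat}
\sup_{y,y'}|\widehat h(y,y')-h(y,y')|\le Cn^{-1/2}\log n\quad\text{on }\mathcal E .
\end{equation}

\section{Proof of Theorem \ref{lower}}

\step{1}{Reduction to a likelihood ratio.}
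Since $X_k=F_k^{-1}(U_k)$ almost surely, we may take uniform marginals. Put $x=n\gamma/N$. Passing to subsequences, we may assume $x\to x_0\in[0,\infty]$. Let the sample size be Poisson with mean $n'=n+n^{2/3}$. Apply the procedure to the first $n$ observations, and return the empty set if there are fewer. This changes all probabilities by $o(1)$.

Under $P_0$, let all variables be independent. Let $\zeta(u,y)>-1$ be a random function with $\int\zeta\,du=0$ and $\int\zeta\,d\mu=0$. Given $\zeta$, let $(U_k,Y)$ have density $1+\zeta$ with respect to $du\,d\mu$, and let the other predictors be independent of this pair and of each other. Let $P_k$ be the law of the data averaged over $\zeta$, and let $L=dP_k/dP_0$.

For each $\eta\in(0,1)$ we shall construct $\zeta$ so that, with probability tending to one under this mixture,
\begin{equation}\label{claim}
\omega_k(N)\ge(1-\eta)\gamma\qquad\text{and}\qquad\log L\le(1+\eta)B .
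\end{equation}
Apply this with $\gamma/(1-\eta)$ in place of $\gamma$ and $\eta$ small. By (\ref{psi}), we get $\omega_k(N)\ge\gamma$ and $\log L\le(1+\epsilon/2)B$ with probability tending to one. Hence
\[
\frac1p\sum_kP_k(k\in\widehat\I)\le o(1)+\frac{e^{(1+\epsilon/2)B}}p\,E_0|\widehat\I|\le o(1)+ne^{-\epsilon B/2}\to0 .
\]
Some $k$ and some realization of $\zeta$ with $\omega_k(N)\ge\gamma$ then give the theorem.

\step{2}{Division of the signal.}
Choose
\[
(t,\alpha)=\begin{cases}(t_x,\,0)&\text{if }x_0=0,\\ \big(t_{x_0},\,1-2\Lambda'(t_{x_0})/x_0\big)&\text{if }0<x_0<\infty,\\ (0,\,1)&\text{if }x_0=\infty.\end{cases}
\]
By Step 1 of Appendix A, in each case $t\sigma_1$ stays away from one, $t=O(x)$, $Nt^2=O(B)$, and
\begin{equation}\label{split}
\frac{2N}n\Lambda'(t)+\alpha\gamma\sim\gamma,\qquad
N\{t\Lambda'(t)-\Lambda(t)\}+\frac{\alpha n\gamma}{2\sigma_*}\sim B .
\end{equation}
We take $\zeta=\zeta_0+\zeta_1$, where the two parts have disjoint supports in $u$. Let $g^{(l)}(u)=\int\zeta_l(u,y)\psi(y)d\mu(y)$, so that $g_k=g^{(0)}+g^{(1)}$. Put $\eta_1=\eta/4$.

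\step{3}{The local part.}
Fix $a\neq0$ with $\Gamma(a)\ge(1-\eta_1)\sigma_*\|a\|^2/2$. Let $\nu$ have density $1+\varphi=\exp\{\ip a\psi-\Gamma(a)\}$ with respect to $\mu$. This density is bounded above and away from zero. With $\bar\psi=\int\psi\,d\nu$, the Kullback--Leibler divergence satisfies
\[
0\le\mathrm{KL}(\nu\|\mu)=\ip a{\bar\psi}-\Gamma(a)\le\frac{\|\bar\psi\|^2}{2(1-\eta_1)\sigma_*}.
\]
Since $\Gamma(a)>0$, we have $\bar\psi\ne0$. Put $b=\alpha\gamma/\|\bar\psi\|^2$ and
\[
\zeta_0(u,y)=\varphi(y)\big\{I(0<u\le b)-\sqrt b\,I(b<u\le b+\sqrt b)\big\}.
\]
The indicator of $(0,b]$ has $Q_N$-value $b+O(1/N)$, and the second term in braces has squared $L^2$ norm $b^{3/2}$. Since $N\gamma\to\infty$, we get $Q_N(g^{(0)})=\alpha\gamma+o(\gamma)$.

The contribution of this part to $\log L$ is a Poisson sum. Its mean is $n'\{b\,\mathrm{KL}(\nu\|\mu)+O(b^{3/2})\}$ and its variance is $O(nb)=O(B)$. So it is at most
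\begin{equation}\label{loc}
\frac{\alpha n\gamma}{2(1-\eta_1)\sigma_*}+o_P(B).
\end{equation}
If $x_0=\infty$, we set $\zeta_1=0$ and (\ref{claim}) follows. Assume from now on that $x_0<\infty$.

\step{4}{The oscillating part.}
Let $e_j$ be orthonormal eigenvectors of $\Sigma$, and let $\phi_j(y)=\ip{\psi(y)}{e_j}/\sqrt{\sigma_j}$. These functions are bounded, centred and orthonormal, and $\int\phi_j\psi\,d\mu=\sqrt{\sigma_j}\,e_j$.

Fix large integers $J$ and $\ell$. Pack $(b+\sqrt b,1)$ with $\{1+o(1)\}N/\ell$ disjoint cells $(u_l,u_l+\ell/N)$. On cell $l$ define
\[
f_{li}(u)=\sqrt{2N/\ell}\,\cos\{\pi iN(u-u_l)/\ell\},\qquad1\le i\le J\ell,
\]
and let $f_{li}=0$ elsewhere. These functions are orthonormal and integrate to zero. For $j\le J$ (or all $j$, if there are fewer eigenvalues), let $s_{ij}=s_j(\pi i/\ell)$ and
\[
\zeta_1(u,y)=\frac1{\sqrt{n'}}\sum_{l,i,j}\theta_{lij}f_{li}(u)\phi_j(y).
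\]
The variables $\theta_{lij}/\sqrt{s_{ij}}$ are independent. They are random signs if $x_0=0$. Otherwise they are standard normal variables conditioned to lie in $[-\log n,\log n]$. Since $tN/n=O(\gamma)$, we have $|\zeta_1|\le C\sqrt\gamma$ in the first case and $|\zeta_1|\le C\sqrt\gamma\log n$ in the second.

Convolution with $\frac N2e^{-N|\cdot|}$ multiplies a cosine of frequency $N\lambda$ by $1/(1+\lambda^2)$. Restricting to a cell gives $|Q_N(f_{li})-\{1+(\pi i/\ell)^2\}^{-1}|\le2/\ell$. Take $J$ large and then $\ell$ large. Riemann approximation in (\ref{int}) gives
\begin{equation}\label{riem}
\frac1\ell\sum_{i,j}s_{ij}\sigma_jQ_N(f_{li})\ge(1-\eta_1)2\Lambda'(t),\qquad
\frac1{2\ell}\sum_{i,j}\{s_{ij}-\log(1+s_{ij})\}\le t\Lambda'(t)-\Lambda(t).
\end{equation}
The first bound remains valid as $t\to0$, because $s_j/t\to a_j$ and $s_j/t\le Ca_j$. The second holds because the integrand decreases in $\lambda$.

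Thus $EQ_N(g^{(1)})\ge\{1-\eta_1-o(1)\}2N\Lambda'(t)/n$. The variable $n'Q_N(g^{(1)})$ is a quadratic form in the $O(N)$ coefficients, and its matrix has operator norm at most one. So $Q_N(g^{(1)})$ has variance $O(Nt^2/n^2)=O(\gamma^2/N)$. The cross term between $g^{(0)}$ and $g^{(1)}$ has mean zero and, by Bessel's inequality, variance $O(\gamma/n)$. With (\ref{split}), this proves the first half of (\ref{claim}).

\step{5}{The likelihood ratio of one cell.}
By Poisson sampling, the cells contribute independent, identically distributed factors to $L$. Let $L_1$ be one of them, and let $\theta$ be the coefficient vector of that cell. We show that
\begin{equation}\label{cell}
E_0(L_1\log L_1)\le\frac{1+o(1)}2\sum_{i,j}\{s_{ij}-\log(1+s_{ij})\},\qquad E_0(L_1\log^2L_1)=O(t^2).
\end{equation}

\substep{5.1}{The case $x_0=0$.}
Here $t\to0$. Take four independent copies $\zeta^1,\dots,\zeta^4$ of $\zeta_1$ restricted to the cell. For $A\subseteq\{1,2,3,4\}$ with $|A|\ge2$, put $Z_A=n'\iint\prod_{l\in A}\zeta^l\,du\,d\mu$. Then $|Z_A|\le Ct\gamma^{(|A|-2)/2}$. The Poisson exponential formula gives
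\[
E_0L_1^{|H|}=E\exp\Big(\sum_{A\subseteq H}Z_A\Big),\qquad H\subseteq\{1,2,3,4\}.
\]
Let $\Delta=L_1-1$. Since $Z_{\{1,2\}}$ is the inner product of two copies of $\theta$,
\[
E_0\Delta^2=\prod_{i,j}\cosh s_{ij}-1\sim\frac12\sum_{i,j}s_{ij}^2 .
\]
Next expand $E_0\Delta^4=\sum_H(-1)^{|H|}E_0L_1^{|H|}$ in monomials of the $Z_A$. Monomials that omit one of the four indices cancel. Those containing some index an odd number of times have mean zero. The only remaining monomial of degree at most two is $Z_{\{1,2,3,4\}}^2$. Hence $E_0\Delta^4=O(t^2\gamma^2+t^3)$, and $E_0|\Delta|^3=o(t^2)$ by the Cauchy--Schwarz inequality. Now (\ref{cell}) follows from $s-\log(1+s)\sim s^2/2$ as $s\to0$, together with
\[
L_1\log L_1\le\Delta+\Delta^2/2+|\Delta|^3,\qquad L_1\log^2L_1\le\Delta^2 .
\]

\substep{5.2}{The case $0<x_0<\infty$.}
Here $t$ is fixed and $N/n\to0$. Let $P_\theta$ be the law of the data in the cell given $\theta$. Under $P_\theta$, the variable $\log(dP_\theta/dP_0)$ has mean $\{1+o(1)\}|\theta|^2/2$, uniformly in $\theta$, and variance at most $|\theta|^2$. The chain rule for divergence gives
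\[
E_0(L_1\log L_1)=E\,\mathrm{KL}(P_\theta\|P_0)-\mathrm{MI}=\frac12\sum_{i,j}s_{ij}+o(1)-\mathrm{MI},
\]
where MI is the mutual information between $\theta$ and the data in the cell.

Let $\widehat\theta_{ij}$ be the sum of $f_{1i}(U_k)\phi_j(Y)/\sqrt{n'}$ over the observations. Given $\theta$, this Poisson sum has mean $\theta$, covariance tending to the identity, and summands tending uniformly to zero. So $(\theta,\widehat\theta)$ converges in law to $(\vartheta,\vartheta+Z)$, where the $\vartheta_{ij}$ are independent centred normal with variances $s_{ij}$ and $Z$ is an independent standard normal vector. Data processing and weak lower semicontinuity of divergence give $\liminf\mathrm{MI}\ge\frac12\sum\log(1+s_{ij})$. This proves the first bound in (\ref{cell}).

The function $y(\log y)_+^2$ is convex, and $y\log^2y\le1$ on $[0,1]$. By Jensen's inequality, $E_0(L_1\log^2L_1)\le1+CE(|\theta|^2+|\theta|^4)=O(1)$, which is the second bound.

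\medskip
By (\ref{riem}), (\ref{cell}) and Chebyshev's inequality, the cells contribute at most $N\{t\Lambda'(t)-\Lambda(t)\}+o_P(B)$ to $\log L$. Adding (\ref{loc}) and using (\ref{split}) proves the second half of (\ref{claim}). \hfill$\square$

\section{Proof of Theorem \ref{upper}}

\step{1}{Reduction to the true kernel.}
Let $\widetilde\omega_k$ be $\widehat\omega_k(N)$ with $h$ in place of $\widehat h$. On $\mathcal E$ the two differ by $o(\gamma)$, simultaneously for all $k$. For (\ref{geo}) this is immediate from (\ref{hhat}). For (\ref{spa}), the Cauchy--Schwarz inequality gives $m^{-1}\sum w_{aij}\le\sqrt{nmV}$. The difference is then at most $Cm/\sqrt v$, while $\gamma\sqrt v\ge c'n^{\delta/2}$.

It suffices to show, for every fixed $\eta\in(0,1)$, that
\begin{align}
&\pr\{\widetilde\omega_k\ge(1-\eta)\gamma\}\le\exp[-\{(1-\eta)^2-o(1)\}B]&&\text{if }k\notin\I,\label{null}\\
&\widetilde\omega_k\ge e^{-10\eta}\gamma\ \text{ with overwhelming probability}&&\text{if }\omega_k(N)\ge\gamma.\label{act}
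\end{align}
Indeed, use (\ref{null}) with $(1-\eta)^2>1-\epsilon$ and a union bound, and use (\ref{act}) with a much smaller $\eta$. Then every $k$ with $\omega_k(N)\ge\gamma$ outranks every inactive predictor, and is kept because $d\ge q$. For the statistic (\ref{geo}), the bound (\ref{act}) follows from (\ref{T}).

\step{2}{Proof of (\ref{null}) for $N\le n/\log n$.}
The vectors $\psi_i=\psi(Y_{(i)})$ are independent copies of $\psi=\psi(Y)$. Let $z_0=0$ and $z_i=z_{i-1}+r(\psi_i-z_{i-1})$. Then $\|z_i\|\le D^{-1/2}$ and $n\widetilde\omega_k=\sum_i\ip{z_{i-1}}{\psi_i}$.

Put $t_0=(1-\eta)/\sigma_*$. In this step, constants are uniform over $0<t\le t_0$ and $\|z\|\le D^{-1/2}$. Write $s=t\|z\|$, which is bounded, and define
\[
\mathcal TW(z)=E\big[e^{t\ip z\psi/2}\,W\{z+r(\psi-z)\}\big].
\]
We seek a function $W\ge1$ that $\mathcal T$ increases by a factor close to $e^{r\Lambda(t)}$ at most.

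\substep{2.1}{Two trial functions.}
For a positive semidefinite operator $P$ with norm $O(t^2)$, let $W_P(z)=\exp\{\ip z{Pz}/(2r)\}$. Put $a=(t/2+P)z$ and $R=\frac r2\ip{\psi-z}{P(\psi-z)}$, so that $\|a\|\le Cs$ and $0\le R\le Crt^2$. Expanding the square gives
\begin{equation}\label{drift}
\log\frac{\mathcal TW_P(z)}{W_P(z)}=\Gamma(a)-\ip z{Pz}+\log E\big\{e^{\ip a\psi-\Gamma(a)}e^R\big\}.
\end{equation}
The function $\Pi(\sigma)=t^2\sigma/\{2(1+\sqrt{1-t\sigma})^2\}$ solves $\sigma(t/2+\Pi)^2=2\Pi$.

First take $P=\Pi(\Sigma)$ and write $W_1=W_P$. Then $\ip a{\Sigma a}=2\ip z{Pz}$, so Taylor's formula gives $\Gamma(a)-\ip z{Pz}\le Cs^3$. Also $\operatorname{tr}(P\Sigma)=2\Lambda(t)$, so $ER=r\Lambda(t)+O(rs^2)$. The last term of (\ref{drift}) is at most $(1+Cr+Cs)ER$. Since $rts\le\sqrt r(rt^2+s^2)$, we obtain
\begin{equation}\label{W1}
e^{-r\Lambda(t)}\mathcal TW_1\le\{1+Cs^3+C\sqrt r(rt^2+s^2)\}W_1 .
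\end{equation}

Next fix $\sigma'\in(\sigma_*,1/t_0)$, take $P=\Pi(\sigma')\,\mathrm{Id}$, and write $W_2=W_P$. The definition of $\sigma_*$ gives $\Gamma(a)-\ip z{Pz}\le-(\sigma'-\sigma_*)\|a\|^2/2\le-c's^2$. Hence
\begin{equation}\label{W2}
\mathcal TW_2\le(1-c's^2+Crt^2)W_2 .
\end{equation}

\substep{2.2}{Their combination.}
The ratio $\Pi(\sigma)/\sigma$ is increasing and at least $t^2/8$, and $\sigma'>\sigma_1$. So $\varrho=W_2/W_1$ satisfies
\[
e^{c's^2/r}\le\varrho\le e^{Cs^2/r}.
\]
In particular $\varrho\ge1$ and $s\le C\sqrt r\,\varrho$. Fix $\alpha\in(0,1)$ and let $W=W_1+\alpha W_2$. Recall that $r\to0$. By (\ref{W1}) and (\ref{W2}), for $n$ large depending on $\alpha$,
\[
\frac{e^{-r\Lambda(t)}\mathcal TW-W}{W_1}
\le\varrho\{C\sqrt r(rt^2+s^2)+\alpha(Crt^2-c's^2)\}
\le\alpha\varrho\,(2Crt^2-c's^2/2),
\]
with constants independent of $\alpha$. The right side is positive only when $s^2=O(rt^2)$, and then $\varrho$ is bounded. Thus $\mathcal TW\le e^{r\Lambda(t)}(1+C\alpha rt^2)W$.

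Iterate this $n$ times, using $W\ge1$ and $W(0)\le2$. Since $\alpha$ is arbitrary and $\Lambda(t)\ge\tau^2t^2/16$,
\[
Ee^{tn\widetilde\omega_k/2}\le2\exp[\{1+o(1)\}N\Lambda(t)]\qquad\text{uniformly in }0<t\le t_0 .
\]
Take $t=(1-\eta)t_x$ with $x=n\gamma/N$. Then $\Lambda(t)\le(1-\eta)^2\Lambda(t_x)$, and $N\Lambda(t_x)\le B$ by (\ref{psi}). Markov's inequality gives (\ref{null}).

\step{3}{Proof of (\ref{null}) for $N>n/\log n$.}
Let $S_a=\sum_{i,j}w_{aij}h_{ij}$, $V_a=\sum_{i,j}w_{aij}^2$ and $S=m^{-1}\sum_aS_a$. Condition on the sample of $X_k$. Since $Eh(y,Y)=0$, each $S_a$ has mean zero and variance $\tau^2V_a$, and $|S_a|\le m^2/D$. For $\lambda=2(1-\eta)\gamma/\tau^2$ we have $\lambda m^2\to0$, so
\[
\log Ee^{\lambda S_a}\le\{1+o(1)\}\lambda^2\tau^2V_a/2 .
\]
The $S_a$ with $a$ in one residue class modulo $m$ are independent. H\"older's inequality over the $m$ classes gives the same bound with $(S,V)$ in place of $(S_a,V_a)$. By Markov's inequality,
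\[
\pr\{S\ge2(1-\eta)\gamma\max(V,v)\}\le\exp[-\{2-o(1)\}(1-\eta)^2\gamma^2v/\tau^2].
\]
This is (\ref{null}), because $B\sim2\gamma^2v/\tau^2$ by (\ref{ends}).

\step{4}{Proof of (\ref{act}) for $N>n/\log n$.}
Let $U_{(a)}=F_k(X_{(a)})$, with $U_{(a)}=0$ for $a\le0$ and $U_{(a)}=1$ for $a>n$. Put $J_a=(U_{(a)},U_{(a+m)})$ and $R_a=Q_N(g_kI_{J_a})$, so that $0\le R_a\le|J_a|/D$. By binomial tail bounds, with overwhelming probability $|J_a|\le2m/n$ for all $a$, and
\begin{equation}\label{len}
\big|\log(n|J_a|/m)\big|\le\eta
\end{equation}
for all $1\le a\le n-m$.

\substep{4.1}{The windows preserve the signal.}
If $j$ observations lie between $u$ and $u'$, then exactly $(m-j)_+$ of the intervals $J_{1-m},\dots,J_n$ contain both points. Hence
\[
E\,\frac1m\sum_{a=1-m}^nR_a=\frac N2\iint e^{-N|u-u'|}\chi(|u-u'|)\ip{g_k(u)}{g_k(u')}\,du\,du',
\]
where $\chi(s)=E\{1-\mathrm{Bin}(n,s)/m\}_+$ for $s\le1$ and $\chi(s)=0$ for $s>1$. On $[0,1]$, $\chi$ is the Bernstein polynomial of a convex nonincreasing function, so it is convex and nonincreasing. It is $C^2$ on $[0,\infty)$, and $\chi(s)\ge1-ns/m$. Thus $K(z)=e^{-z}\chi(z/N)$ satisfies $K''(z)\ge e^{-z}\{1-z/(rm)\}$. By Lemma \ref{ker}(a), the expectation is at least $\{1-5/(rm)\}\omega_k(N)$. Note that $rm\ge\log n$.

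Truncate each $R_a$ at $2m/(nD)$. With overwhelming probability this changes nothing, and it changes the expectation by $O(1/n)$. Replacing one observation alters $O(m)$ windows, so it changes the truncated average by $O(m/n)$. The $2m$ windows at the ends contribute $O(m/n)$. The bounded differences inequality gives, with overwhelming probability,
\begin{equation}\label{R}
\frac1m\sum_{a=1}^{n-m}R_a\ge\{1-o(1)\}\omega_k(N)-\frac{Cm^2}{\sqrt n}\ge\{1-o(1)\}\gamma .
\end{equation}

\substep{4.2}{The statistic within the windows.}
Fix a residue class modulo $m$ and condition on the order statistics in that class. The windows of the class are then independent. Apart from their order, the $m-1$ interior observations of a window are independent, with $U_k$ uniform on $J_a$.

Call a window \emph{good} if (\ref{len}) holds, $J_a\subset[1/n,1-1/n]$, and the log-density varies by at most $\eta$ on $F_k^{-1}(J_a)$. When (\ref{len}) holds throughout, (C) implies that only $O(n^\kappa)$ windows of the class are not good. For each of these, $|S_a|$, $V_a$ and $vR_a$ are $O(m^2)$.

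In a good window the weights equal $e^{-N|A(u)-A(u')|}$, where
\[
A(u)=\frac{m\,F_k^{-1}(u)}{n(X_{(a+m)}-X_{(a)})},\qquad e^{-2\eta}\le A'\le e^{2\eta}\ \text{ on }J_a .
\]
Extend $A$ with slope one. Lemma \ref{ker}(b) and direct integration bound the conditional means, for large $n$, as follows:
\[
ES_a\ge\binom{m-1}2\frac{2e^{-2\eta}R_a}{N|J_a|^2}\ge2ve^{-5\eta}R_a,\qquad
EV_a\le\frac{m^2}2\cdot\frac{e^{2\eta}}{N|J_a|}\le e^{3\eta}\frac{vm}n .
\]
Both $S_a$ and $V_a$ are $O(m^2)$, and both have square at most $Cm^2V_a$. Their sums over the at most $n/m$ good windows therefore have variance $O(m^2v)$. By Bernstein's inequality, these sums are within $m^3\sqrt v$ of their means with overwhelming probability.

By (\ref{range}), $m^3\sqrt v+m^2n^\kappa=o(v\gamma)$. Averaging over the residue classes and using (\ref{R}), we obtain $S\ge2v\gamma e^{-6\eta}$ and $V\le ve^{4\eta}$ with overwhelming probability. This proves (\ref{act}). \hfill$\square$

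\section{Proofs of Proposition \ref{xisis} and Corollary \ref{cor}}

\step{1}{Representation of $\widehat\omega_k$.}
Let $r_i=\#\{j:Y_{(j)}\le Y_{(i)}\}$ and $\ell_i=\#\{j:Y_{(j)}\ge Y_{(i)}\}$, and let $\widehat D$ be the empirical version of $D$. Then $\sum_i\ell_i(n-\ell_i)=n^3\widehat D$, $\sum_i\widehat h_{ii}=n$, and $|r_{i+1}-r_i|=n\widehat D(\widehat h_{ii}+\widehat h_{i+1,i+1}-2\widehat h_{i,i+1})$. So Chatterjee's sample coefficient is
\[
\widehat\omega_k=1-\frac{n\sum_{i<n}|r_{i+1}-r_i|}{2\sum_i\ell_i(n-\ell_i)}
=\frac1n\sum_{i<n}\widehat h_{i,i+1}+\frac{\widehat h_{11}+\widehat h_{nn}}{2n}.
\]
On $\mathcal E$ it equals $T_k(1)+O(n^{-1/2}\log n)$, simultaneously for all $k$. With (\ref{T}), this proves (\ref{centre}), with overwhelming probability.

\step{2}{Proposition \ref{xisis}(a).}
Let $k\notin\I$. From $nT_k(1)=\sum_{i<n}h_{i,i+1}$, delete the terms with $i$ in one residue class modulo $m$. What remains is a sum of independent centred blocks, each bounded by $m/D$, with total variance at most $n\tau^2$. The average of the $m$ sums so obtained is $(1-1/m)nT_k(1)$. Bernstein's inequality gives
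\[
\pr\{T_k(1)\ge(1-\eta)\gamma\}\le m\exp[-\{(1-\eta)^2-o(1)\}n\gamma^2/(2\tau^2)].
\]
A union bound with small $\eta$, together with (\ref{T}), proves the claim.

\step{3}{Proposition \ref{xisis}(b).}
Choose $\eta>0$ with $(1+\eta)^3<1+\epsilon$, and put $\lambda=(1+\eta)\gamma/\tau^2$. Let $Y'_1,\dots,Y'_n$ have density $\prod_{i<n}\{1+\lambda h(y_i,y_{i+1})\}$ with respect to $\mu^n$. This is a stationary Markov chain with marginal $\mu$. Its transition density is at least $1/2$ for large $n$, so averages of bounded functions of consecutive pairs have variance $O(1/n)$. Let $\widehat G'$ be its empirical version of $G$. With probability tending to one,
\begin{equation}\label{chain}
\frac1n\sum_{i<n}h(Y_i',Y_{i+1}')\ge(1+\eta/2)\gamma,\qquad\int|\widehat G'-G|\,d\mu\le n^{-1/2}\log n,
\end{equation}
and the log-density is at most $H=(1+\eta)^3n\gamma^2/(2\tau^2)$. So (\ref{chain}) has probability at least $e^{-H}/2$ under $\mu^n$. Hence some sorted vector $y'$ satisfies the second condition, and a uniformly random ordering of it satisfies the first with probability at least $e^{-H}/2$.

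Let $y$ be the sorted observed responses, with empirical function $\widehat G$. Under a common ordering, the averages in (\ref{chain}) for $y$ and $y'$ differ by at most
\[
\frac2{nD}\sum_i\int|I(y_i\ge z)-I(y_i'\ge z)|\,d\mu(z)=\frac2D\int|\widehat G-\widehat G'|\,d\mu,
\]
which is $o(\gamma)$ on $\mathcal E$. Given the responses, the inactive predictors induce independent uniform orderings. Since $(p-q)e^{-H}/n\to\infty$, more than $n$ of them have $\widehat\omega_k\ge(1+\eta/3)\gamma$ with probability tending to one. By Step 1, they outrank every $k\in\I$ with $\omega_k(n)\le\gamma$.

\step{4}{Corollary \ref{cor}.}
In (a), each coordinate function of $g_k$ is bounded and has total variation $O(M)$. Hence $\int\|g_k(u+s)-g_k(u)\|^2du\le CM|s|$, and
\[
\omega_k-\omega_k(N)=\frac N4\iint e^{-N|u-u'|}\|g_k(u)-g_k(u')\|^2\,du\,du'\le\frac{CM}N .
\]
Take $N=\sqrt{Mn}$, so that $M/N=o(\gamma)$ and $N=o(n\gamma)$. Theorem \ref{upper}, with $\gamma-CM/N$ in place of $\gamma$, and (\ref{ends}) give the positive statement. For the negative statement, the proof of Theorem \ref{lower} is in the case $x_0=\infty$. Its conditional probabilities are constant on three intervals, so its example lies in the class.

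For (b), apply both theorems with sample size $\lceil bn\rceil$ and $N=n$, taking normal marginals in Theorem \ref{lower}, and use (\ref{ends}). \hfill$\square$

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{2mm}

Auddy, A., Deb, N., and Nandy, S. (2024). Exact detection thresholds and minimax optimality of Chatterjee's correlation coefficient. \textit{Bernoulli}, \textbf{30}, 1640--1668.

Azadkia, M. and Dette, H. (2026). Kernel estimation of Chatterjee's dependence coefficient. \textit{arXiv:2602.14206}.

Biau, G., C\'erou, F., and Guyader, A. (2010). On the rate of convergence of the bagged nearest neighbor estimate. \textit{Journal of Machine Learning Research}, \textbf{11}, 687--712.

Bryc, W. and Dembo, A. (1997). Large deviations for quadratic functionals of Gaussian processes. \textit{Journal of Theoretical Probability}, \textbf{10}, 307--332.

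B\"ucher, A. and Dette, H. (2024). On the lack of weak continuity of Chatterjee's correlation coefficient. \textit{arXiv preprint}.

Buldygin, V. V. and Moskvichova, K. K. (2013). The sub-Gaussian norm of a binary random variable. \textit{Theory of Probability and Mathematical Statistics}, \textbf{86}, 33--49.

Chatterjee, S. (2021). A new coefficient of correlation. \textit{Journal of the American Statistical Association}, \textbf{116}, 2009--2022.

Chen, L.-P. (2020). A note of feature screening via rank-based coefficient of correlation. \textit{arXiv:2008.04456}.

Chen, S., Peng, H., and Zhou, M. (2026). Model-free feature screening via revised Chatterjee's rank correlation for ultra-high dimensional censored data. \textit{arXiv:2603.27085}.

Duren, P. L. (1983). \textit{Univalent Functions}. Springer, New York.

Fan, J., Feng, Y., and Song, R. (2011). Nonparametric independence screening in sparse ultra-high-dimensional additive models. \textit{Journal of the American Statistical Association}, \textbf{106}, 544--557.

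Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. \textit{Journal of the Royal Statistical Society, Series B}, \textbf{70}, 849--911.

Ingster, Yu. I. and Suslina, I. A. (2003). \textit{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, New York.

Li, R., Zhong, W., and Zhu, L. (2012). Feature screening via distance correlation learning. \textit{Journal of the American Statistical Association}, \textbf{107}, 1129--1139.

Lin, Z. and Han, F. (2023). On boosting the power of Chatterjee's rank correlation. \textit{Biometrika}, \textbf{110}, 283--299.

Liu, S., Shao, Q., and Xu, J. (2026). Cram\'er-type moderate deviation for double index permutation statistics. \textit{arXiv:2603.25459}.

Ngou, M. H., Li, Y., Lin, Z., and Cai, Z. (2026). BRACE: Blockwise rank aggregation for correlation estimation. \textit{arXiv:2609.28269}.

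Shi, H., Drton, M., and Han, F. (2022). On the power of Chatterjee's rank correlation. \textit{Biometrika}, \textbf{109}, 317--333.

Verd\'u, S. and Han, T. S. (1994). A general formula for channel capacity. \textit{IEEE Transactions on Information Theory}, \textbf{40}, 1147--1157.

\endgroup
\end{document}
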